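# THE APPROXIMABILITY OF MAX SAT BY TRUTHFUL MECHANISMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAX SAT when the clauses are reported by agents, each of whom may hold any weighted formula, and the algorithm and its payments must be truthful in expectation. We show that, unless NP = RP, no polynomial-time mechanism of this kind has a constant performance guarantee above $\frac12$, even if every clause has at most two literals. Under the same assumption we determine the best truthful guarantee for every finite family of Boolean predicates that is closed under negating variables. We then consider finite families over any finite domain in which some positive combination of the payoffs of each arity is constant. For these we give a semidefinite mechanism that is truthful up to an arbitrarily small error. Its guarantee is optimal in the limit, assuming the Unique Games Conjecture and NP ≠ RP. Under these two assumptions, the best guarantee for MAX CUT with arbitrarily small error lies between $0.678$ and $\frac78$.

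**Key words.** Approximation algorithm, maximum satisfiability, randomized rounding, truthful mechanism, semidefinite programming, hardness of approximation

**AMS subject classifications.** 68W25, 68Q17, 90C27, 91B03

## 1. Introduction

Suppose that $n$ yes-or-no decisions $x_1,\dots,x_n$ must be made for a group of agents. Each agent privately holds a collection of weighted clauses, and values an assignment at the weight of her clauses that it satisfies. Maximizing the total value is the Maximum Satisfiability Problem (MAX SAT). A *mechanism* asks the agents for their clauses, chooses an assignment, possibly at random, and charges payments. It is *truthful* if no agent can raise her expected value minus payment by misreporting. It is a *$\rho$-approximation* if the expected weight satisfied is always at least $\rho$ times the optimum.

Without the requirement of truthfulness, a great deal is known. The uniformly random assignment, which underlies Johnson's algorithm [14], is a $\frac12$-approximation. Goemans and Williamson [10] obtain $\frac34$ by applying a nonlinear function to the solution of a linear program and then rounding. A recent preprint reaches $\frac56$ [28], while $\frac78$ is impossible under the Unique Games Conjecture unless P = NP [3]. Semidefinite programming gives $0.878$ for MAX CUT [11] and $0.940$ for MAX 2SAT [18, 4]. Raghavendra [23] shows, under the same conjecture, that it gives the best guarantee for every finite constraint satisfaction problem.

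Approximation algorithms are usually not truthful [20]. The main remedy is to optimize exactly over a fixed set of distributions. Lavi and Swamy [17] do this for packing problems by scaling down a linear program. Dughmi, Roughgarden and Yan [8] and Dughmi [7] do it by finding roundings whose expected value is concave. Lower bounds are known for public projects and auctions with submodular valuations [22, 5, 9, 6]. We know of no earlier separation between truthful and unrestricted approximation for a constraint satisfaction problem of bounded arity.

Our starting point is the function $1-4^{-y}$ in Theorem 5.2 of [10]. If every literal with fractional value $y$ is made true with this probability, the expected weight is concave, and a $\frac34$-approximation mechanism follows up to numerical error. However, the probabilities of a literal and its negation can add up to less than one, so some decisions are never made. An ordinary algorithm may make them arbitrarily.

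The purpose of this paper is to show that a truthful mechanism cannot make them at all without losing everything it has gained, and to find the exact cost of truthfulness in a large class of problems. We prove the following.

- Unless NP = RP, no polynomial-time truthful mechanism for MAX SAT, or even MAX 2SAT, has a constant guarantee above $\frac12$.
- Under the same assumption, we give a formula for the best truthful guarantee for every finite family of nonconstant Boolean predicates closed under negating variables. The random assignment is optimal unless every predicate is self-dual. For the majority of three literals the answer is $\frac7{12}$.
- Call a finite family of payoffs over a finite domain *balanced* if some positive combination of its members of each arity is constant. For every balanced family we give a mechanism that is truthful up to an arbitrarily small error. Its guarantee is optimal in the limit, assuming the Unique Games Conjecture and NP ≠ RP. For bipartite systems of two-variable equations modulo 2, this guarantee is $\frac12(1+1/K_G)$, where $K_G$ is Grothendieck's constant.
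- MAX CUT is not balanced. With arbitrarily small error in truthfulness, a guarantee of $0.678$ is possible. Under the same two assumptions $\frac78$ is not, so the guarantee of [11] cannot be matched.

A proof of the Unique Games Conjecture [15] has been announced [21]. We keep it as a hypothesis wherever it is used.

The paper is organized as follows. Section 2 gives definitions and the standard way to turn a rounding into a mechanism. In Section 3, we show that every truthful mechanism must compete with some rounding function. Section 4 treats Boolean predicates, Section 5 balanced families, and Section 6 MAX CUT. Section 7 lists what remains open.

## 2. Truthfulness and Randomized Rounding

Let $D$ be a domain of size $q$, and let $\Delta(D)$ be the set of distributions on $D$. Let $\Gamma$ be a finite family of *payoffs*. Each payoff is a function of at most $k$ arguments from $D$, takes rational values in $[0,1]$, and is not identically zero. A *constraint* $C$ applies a payoff $P_C\in\Gamma$ to a tuple $x_C$ of distinct variables. A *valuation* $v$ gives the constraints nonnegative rational weights $w_C$, not all zero. We write
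$$v(x)=\sum_C w_CP_C(x_C),\qquad |v|=\sum_C w_C,\qquad \mathrm{opt}(v)=\max_{x\in D^n}v(x).$$
A random assignment shows that $\mathrm{opt}(v)=\Omega(|v|)$. An additive loss of $\varepsilon|v|$ therefore costs $O(\varepsilon)$ in the performance guarantee.

The variables are public, and each of any number of agents reports a valuation. A mechanism is *$\varepsilon$-truthful* if, whatever the others report, an agent with valuation $v$ gains at most $\varepsilon|v|$ in expectation by misreporting. Thus truthful means $0$-truthful. A mechanism is *efficient* if it runs in expected polynomial time. In reductions we stop it after polynomially many steps, which changes expected values negligibly. Our lower bounds use only one agent and place no restriction on the payments.

All our mechanisms use the following form of the Vickrey–Clarke–Groves argument.

**Lemma 2.1.** *Let $\Theta_n$ be a set that does not depend on the reports. Suppose that each $\theta\in\Theta_n$ can be rounded to a random $x$, and that there are functions $Q_C$ with*
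$$|\mathbb E\,P_C(x_C)-Q_C(\theta)|\le\varepsilon$$
*for every $\theta$ and every constraint $C$. Put $v^Q=\sum_Cw_CQ_C$. Given reports $v_1,v_2,\dots$, choose $\theta$ to maximize $\sum_l v_l^Q(\theta)$ to within $\varepsilon\min_l|v_l|$, and round it. Charge agent $j$ the amount $h_j-\sum_{l\ne j}v_l^Q(\theta)$, rounded up by at most $\varepsilon\min_l|v_l|$, where $h_j$ depends only on the other reports. This mechanism is $4\varepsilon$-truthful.*

*Proof.* Let $Z$ be the maximum of $\sum_lv_l^Q$, computed with the true valuation of agent $j$. Any report gives her at most $Z-h_j+\varepsilon|v_j|$. The true report gives her at least $Z-h_j-3\varepsilon|v_j|$. ∎

For example, suppose that MAX SAT variables may be left unset, and that a clause counts only if one of its literals is set true. Given $y\in[0,1]^n$, set $x_i$ true with probability $1-4^{-y_i}$ and false with probability $1-4^{y_i-1}$. These add up to at most one [10]. A clause whose literals have total fractional value $Y$ is then satisfied with probability exactly $1-4^{-Y}$. This is concave in $y$, and it is at least $\frac34$ when $Y\ge1$. Convex programming and Lemma 2.1 give an efficient $\varepsilon$-truthful $(\frac34-\varepsilon)$-approximation, in the manner of [8]. From now on, every variable must be set.

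## 3. From a Mechanism to a Rounding Function

A *rounding law* $\nu$ is a probability distribution on functions $\phi:D\to\Delta(D)$. To apply it to $y\in D^n$, draw one function $\phi$ from $\nu$, and then draw each $x_i$ independently from $\phi(y_i)$. We write $P^\nu(a)$ and $v^\nu(y)$ for the resulting expected values. In analogy with [10], we say that $\nu$ has *property $\rho$* if
$$P^\nu(a)\ge\rho P(a)\qquad\text{for all } P\in\Gamma\text{ and all }a.$$
The rounding laws form a weakly compact set, on which each $P^\nu(a)$ is continuous and linear.

Fix an $\varepsilon$-truthful $\rho$-approximation $M$ for one agent, where $0<\varepsilon\le1$, and put $\Lambda=\lceil2/\varepsilon\rceil$. We may assume that $M$ is *symmetric*: renaming the variables of its input renames those of its output distribution. To arrange this, rename the variables by a uniformly random permutation before running it, and undo the permutation afterwards. Using a mechanism as an optimizer over its own menu, with the variables permuted at random, is an idea from the direct hardness proofs of [5, 9, 6].

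**Lemma 3.1.** *If $|v|,|v'|\le1$, then $\mathbb E\,v(M(\Lambda v))\ge\mathbb E\,v(M(v'))-2\varepsilon$.*

*Proof.* Apply $\varepsilon$-truthfulness to an agent who holds $\Lambda v$ and reports $v'$, and to one who holds $v'$ and reports $\Lambda v$. When the two inequalities are added, the payments cancel:
$$\Lambda\big[\mathbb E\,v(M(\Lambda v))-\mathbb E\,v(M(v'))\big]+\big[\mathbb E\,v'(M(v'))-\mathbb E\,v'(M(\Lambda v))\big]\ge-\varepsilon\Lambda-\varepsilon .$$
The second bracket is at most $1$. Now divide by $\Lambda$. ∎

**Lemma 3.2.** *For every $n\ge k$ there is a rounding law $\nu_n$ with the following properties.*

*(i) $P^{\nu_n}(a)\ge\rho P(a)-k^2/n$ for all $P$ and $a$.*

*(ii) Let $v$ be any valuation on $n$ variables with $|v|\le1$, padded with unused variables to a total of $qn$. Then*
$$\mathbb E\,v(M(\Lambda v))\ge\max_{y\in D^n}v^{\nu_n}(y)-2\varepsilon-k^2/n .$$

*Proof.* Name the $qn$ variables by the pairs $(b,i)\in D\times[n]$, and call $b$ the *label* of $(b,i)$. Let $\lambda$ be a rational distribution on the pairs $(P,a)$. Define $v_\lambda$ by spreading the weight $\lambda_{P,a}$ uniformly over all constraints that apply $P$ to variables with labels $a$. Setting each variable to its label shows that $\mathrm{opt}(v_\lambda)\ge\sum\lambda_{P,a}P(a)$.

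Let $x=M(v_\lambda)$. Let $\phi(b)$ be the empirical distribution of $x$ on the variables with label $b$, and let $\nu_\lambda$ be the law of $\phi$. The distribution of $x$ is invariant under permutations that preserve labels. Comparing sampling with and without replacement, we see that every constraint $C$ on variables with labels $a$ satisfies
$$|\mathbb E\,P_C(x_C)-P_C^{\nu_\lambda}(a)|\le\frac{k^2}{2n}.\tag{1}$$
The performance guarantee of $M$ now gives
$$\sum_{P,a}\lambda_{P,a}\big(P^{\nu_\lambda}(a)-\rho P(a)\big)\ge-\frac{k^2}{2n}.\tag{2}$$

Some finite mixture $\nu_n$ of the laws $\nu_\lambda$ satisfies (i). Otherwise a separating hyperplane would give one distribution on the pairs $(P,a)$ under which $P^{\nu_\lambda}(a)-\rho P(a)$ has mean at most $-k^2/n$ for every $\lambda$. A nearby rational distribution would then violate (2).

For (ii), fix $y\in D^n$ and rename the $i$th variable of $v$ as $(y_i,i)$. By symmetry this does not change $\mathbb E\,v(M(\Lambda v))$. Lemma 3.1 with $v'=v_\lambda$, together with (1), bounds this expectation below by $v^{\nu_\lambda}(y)-2\varepsilon-k^2/n$. Averaging over the mixture proves (ii). ∎

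The law $\nu_n$ is never computed. To obtain the value in (ii), one simply runs $M$.

## 4. Optimal Mechanisms for Boolean Predicates

In this section $D=\{-1,1\}$, and $\Gamma$ is a finite family of nonconstant $\{0,1\}$-valued predicates, closed under negating any of the arguments. We identify a function with its multilinear extension, and write $P_d$ for the part of $P$ of degree $d$. Thus $P_0$ is the probability that a random assignment satisfies $P$. Let $I$ be the set of degrees $d\ge2$ such that $P_d\ne0$ for some $P\in\Gamma$. Define
$$\mu=\max\big\{\mathbb E\,t:\ t\text{ is a random variable in }[-1,1]\text{ with }\mathbb E\,t^d=0\text{ for all }d\in I\big\},$$
$$\rho_0(\Gamma)=\max_{0\le m\le\mu}\ \min_{P\in\Gamma}\ \min_{a:\,P(a)=1}\big(P_0+mP_1(a)\big).$$

**Theorem 4.1.** *For such a family $\Gamma$, there is an efficient truthful $\rho_0(\Gamma)$-approximation. For every $\rho>\rho_0(\Gamma)$ there is an $\varepsilon>0$ such that no efficient $\varepsilon$-truthful $\rho$-approximation exists, unless NP = RP.*

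If $I$ contains an even number, then $t=0$, so $\mu=0$ and $\rho_0(\Gamma)=\min_PP_0$. This happens unless every predicate is *self-dual*, that is, $P(-x)=1-P(x)$. In particular we have the following.

**Corollary 4.2.** *Unless NP = RP, the best constant guarantee of an efficient truthful mechanism is $\frac12$ for MAX SAT and for MAX 2SAT, and is $\frac34$ when every clause has exactly two literals.*

The reason is short. Lemma 3.2 will give a random bias $t$ towards any chosen assignment. Unit clauses force $\mathbb E\,t$ to be about $2\rho-1$ or more, so $\mathbb E\,t^2$ is bounded away from zero when $\rho>\frac12$. The mechanism then approximates every multilinear quadratic form within a constant factor, and this is NP-hard.

For a self-dual example, take the majority of $k$ literals, with $k\ge3$ odd. Here $I=\{3,5,\dots,k\}$. The Chebyshev polynomial of degree $k$ is odd, is bounded by $1$ on $[-1,1]$, and has linear coefficient $\pm k$. Hence $\mu\le1/k$. Conversely, by Bernstein's inequality, $p\mapsto p'(0)/k$ is represented on polynomials of degree at most $k$ by a signed measure on $[-1,1]$ of total variation at most $1$. Reflecting its negative part and putting any remaining mass at $0$ shows that $\mu=1/k$. Therefore
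$$\rho_0=\frac12+\frac1{k2^k}\binom{k-1}{(k-1)/2}.$$
For $k=3$ this is $\frac7{12}$, compared with $\frac23$ without truthfulness [27]. It is attained by taking $t=\frac12$ with probability $\frac89$ and $t=-1$ otherwise.

The proof of the theorem uses the following hardness result. For $d\ge3$ it is due to Håstad [12]. For $d=2$ it is a version of the reduction of Arora, Berger, Hazan, Kindler and Safra [1], which we include because we need its normalization.

**Lemma 4.3.** *For every $d\ge2$ and $0<\kappa<1$ there is a $c>0$ for which the following is NP-hard. Given a homogeneous multilinear form $A$ of degree $d$, whose coefficients have absolute values summing to at most $1$, distinguish $\max A\ge c$ from $\max A\le\kappa c$. The maxima are over $\{-1,1\}^n$.*

*Proof.* The case $d=3$ is Håstad's theorem on equations modulo 2 in three variables. For $d>3$, multiply the cubic form by $d-3$ new variables. Since a cubic form is odd, this does not change the maximum.

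Let $d=2$ and $\eta=\kappa/4$. A Label Cover instance is a bipartite graph with a map $\pi_e:[R]\to[R]$ on each edge $e=(u,u')$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u'))=\ell(u)$. For some constant $R$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges [2, 26].

Give each vertex $u$ a table $F_u:\{-1,1\}^R\to[-1,1]$. Let $\hat F_u(r)$ be its coefficient of $z_r$, and let $\delta_u$ be the $L^2$ norm of $F_u-\sum_r\hat F_u(r)z_r$ under the uniform measure. Consider the following quadratic form in the table entries:
$$A'=\mathbb E_{e=(u,u')}\Big[\sum_r\hat F_u(\pi_e(r))\hat F_{u'}(r)-\frac{2^R}{2\eta}\big(\delta_u^2+\delta_{u'}^2\big)\Big].$$
The absolute values of its coefficients sum to at most a constant $L=L(R,\eta)$. If $\ell$ satisfies every edge, the tables $F_u(z)=z_{\ell(u)}$ give $A'=1$.

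Now suppose that no labeling satisfies more than an $\eta$ fraction. A table differs pointwise from its linear part by at most $2^{R/2}\delta_u$. Hence $\sum_r|\hat F_u(r)|\le1+2^{R/2}\delta_u$. Put $p_u=|\hat F_u|/\max(1,\|\hat F_u\|_1)$. This is a subprobability vector within $\ell_1$ distance $2^{R/2}\delta_u$ of $|\hat F_u|$. Since $|\hat F_u(r)|\le1$,
$$\sum_r\hat F_u(\pi_e(r))\hat F_{u'}(r)\le\sum_rp_u(\pi_e(r))p_{u'}(r)+2^{R/2}(\delta_u+\delta_{u'}).$$
Drawing labels independently according to the vectors $p_u$ shows that the sum on the right has mean at most $\eta$. Also $2^{R/2}\delta-\frac{2^R}{2\eta}\delta^2\le\eta/2$ for every $\delta$. Therefore $A'\le2\eta$.

Finally, replace each table entry by the average of $\lceil L/\eta\rceil$ new Boolean variables, and delete the square terms. The deletion changes values by at most $\eta$, so the two cases become $1-\eta$ and $3\eta$. Divide by $L$ and take $c=(1-\eta)/L$. ∎

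*Proof of Theorem 4.1.* Let $m$ attain the maximum defining $\rho_0$. By mixing with $t=0$, choose $t$ so that $\mathbb E\,t=m$ and $\mathbb E\,t^d=0$ for $d\in I$. Given $y\in\{-1,1\}^n$, draw $t$ once, and then draw the $x_i$ independently with means $ty_i$. A constraint $C$ with predicate $P$ is satisfied with probability exactly
$$Q_C(y)=P_0+mP_1(y_C).$$
The expected weight is affine in $y$, so it is maximized exactly by choosing each $y_i$ separately. Lemma 2.1 with $\varepsilon=0$ makes this truthful. Comparing with an optimal assignment $y$ gives the guarantee $\rho_0$.

By Carathéodory's theorem, $t$ needs at most $k+1$ values. The optimal choices then form a nonempty semialgebraic set defined over the rationals, so the values and their probabilities can be taken algebraic. Coins with fixed algebraic biases can be tossed exactly in constant expected time. With $h_j=\max_y\sum_{l\ne j}v_l^Q(y)$, each payment is $m$ times a rational number, and we charge that number with probability $m$.

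For the lower bound, let $\rho>\rho_0$. There is a $\kappa\in(0,1)$ such that
$$\mathbb E\,P(ta)\ge\rho P(a)-\kappa\ \text{ for all }P,a\quad\Longrightarrow\quad|\mathbb E\,t^d|\ge2\kappa\ \text{ for some }d\in I.\tag{3}$$
Otherwise a weak limit would give a $t$ whose moments vanish on $I$, and whose mean $m\le\mu$ satisfies $P_0+mP_1(a)\ge\rho$ whenever $P(a)=1$. If $m<0$, the same inequalities hold with $m=0$, because $P_1$ has nonnegative mean over the satisfying assignments of $P$. In either case $\rho\le\rho_0$, a contradiction.

Suppose that $M$ is an efficient $\varepsilon$-truthful $\rho$-approximation, and let $\nu_n$ be given by Lemma 3.2. Identify $\phi(\pm1)$ with their means, and put $t=(\phi(1)-\phi(-1))/2$. For a sign vector $\sigma$, write $v_\sigma(x)=v(\sigma x)$, with the product taken coordinatewise. If $\sigma$ is uniformly random, then $\sigma_i\phi(\sigma_iy_i)$ has mean $ty_i$, independently for each $i$. By multilinearity,
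$$\mathbb E_\sigma\,v_\sigma^{\nu_n}(\sigma y)=\mathbb E_t\,v(ty).$$
Applied to one constraint, this identity and Lemma 3.2(i) give the hypothesis of (3) for large $n$. Applied to $v$, with Lemma 3.2(ii), it shows that the assignment $\sigma M(\Lambda v_\sigma)$ has expected value at least
$$\max_y\mathbb E_t\,v(ty)-2\varepsilon-k^2/n.\tag{4}$$

For each $d\in I$, fix a predicate $P\in\Gamma$ and a set $S$ of $d$ arguments whose monomial has a nonzero coefficient in $P$. Let $\beta_d$ be the absolute value of that coefficient. Average $P$ over all negation patterns having a prescribed product on $S$. The result is $P_0\pm\beta_d\prod_{i\in S}x_i$, with either sign available. Thus a form $A$ from Lemma 4.3 yields a valuation $v=\text{const}+\beta_dA$ with $|v|\le1$, where auxiliary variables fill the arguments outside $S$.

Given an instance of SAT, build such a valuation for every $d\in I$, with constant $c_d$ from Lemma 4.3. Pad all of them to the same large $n$, and run the procedure above on each. If the instance is unsatisfiable, no output exceeds $\text{const}+\kappa\beta_dc_d$.

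If it is satisfiable, take $d$ as in (3). Replacing $y$ by $-y$ when $\mathbb E\,t^d<0$, which requires $d$ to be odd, we see that the maximum in (4) is at least $\text{const}+2\kappa\beta_dc_d$. For small $\varepsilon$ and large $n$, the output therefore exceeds $\text{const}+\kappa\beta_dc_d$ with constant probability. Hence NP = RP. ∎

## 5. A Class of Optimal Semidefinite Mechanisms

The mechanisms of Section 4 look only at the linear part of the reports. For other families, semidefinite programming can help. Recall that $\Gamma$ is *balanced* if, for each arity, some combination of all its payoffs of that arity, with strictly positive coefficients, is constant.

In this section a valuation may list a constraint more than once. An *SDP solution* $\theta$ for $v$ consists of distributions $p_i\in\Delta(D)$, vectors $\xi_{i,a}$ for $a\in D$, and a distribution $\theta_C$ on assignments to the variables of each listed constraint. We require that $\theta_C$ have marginals $p_i$, and that
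$$\langle\xi_{i,a},\xi_{j,b}\rangle=\mathrm{Cov}_{\theta_C}\big(\mathbf 1[x_i=a],\mathbf 1[x_j=b]\big)\tag{5}$$
for all variables $i,j$ of $C$, including $i=j$. This is the basic relaxation of [23]. Put $v^\nu(\theta)=\sum_Cw_C\,\mathbb E_{\theta_C}P_C^\nu$.

**Definition 5.1.** *A rounding law $\nu$ is* inner *if $v^\nu(\theta)\le\mathrm{opt}(v)$ for every valuation $v$ and every SDP solution $\theta$. Let $\rho^*(\Gamma)$ be the largest $\rho$ such that some inner law has property $\rho$.*

The largest value exists, because the inner laws form a closed set that contains the uniformly random assignment.

**Theorem 5.2.** *If $\Gamma$ is balanced, then for every $\varepsilon>0$ there is an efficient $\varepsilon$-truthful $(\rho^*(\Gamma)-\varepsilon)$-approximation.*

**Theorem 5.3.** *Assume the Unique Games Conjecture and NP ≠ RP. For every finite $\Gamma$ and every $\rho>\rho^*(\Gamma)$, there is an $\varepsilon>0$ such that no efficient $\varepsilon$-truthful $\rho$-approximation exists.*

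**Theorem 5.4.** *Let $D=\{-1,1\}^2$, and let $\Gamma$ consist of the two payoffs $P_\pm(a,b)=(1\pm a_1b_2)/2$. Then $\Gamma$ is balanced and $\rho^*(\Gamma)=\frac12(1+1/K_G)$.*

We make a few remarks before giving the proofs.

1. The families of Section 4 are balanced, since the sum of their predicates of any one arity is invariant under all negations. Under the hypotheses of Theorem 5.3, they therefore have $\rho^*=\rho_0$.

2. Property $\frac34$ in [10] bounds the probability of satisfying a clause *from below* by a linear function of the relaxed solution. Our mechanism needs that probability to *equal* a linear function, up to $\varepsilon$. Balance turns the inequality into an equality.

3. An inner law plays the role of the scaling factor of Lavi and Swamy [17]. It maps the relaxation into the convex hull of the integer solutions, as far as the payoffs can tell.

4. The instances in Theorem 5.4 are the weighted systems of equations $x_iy_j=\pm1$ between two disjoint sets of Boolean variables. The constant lies between $0.78$ and $0.80$, while $0.878$ is possible without truthfulness [11]. That $K_G$ governs the hardness of bilinear forms was shown by Raghavendra and Steurer [25].

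The proof of Theorem 5.2 rests on the next lemma. It adapts the method of Raghavendra and Steurer [24], who project an SDP solution and then solve an instance of constant size.

**Lemma 5.5.** *Let $\Gamma$ be balanced, let $\nu$ be inner, and let $\varepsilon>0$. There is a randomized polynomial-time procedure that reads only the $p_i$ and $\xi_{i,a}$ of an SDP solution $\theta$, and outputs $x$ such that*
$$|\mathbb E\,P_C(x_C)-\mathbb E_{\theta_C}P_C^\nu|\le\varepsilon\qquad\text{for every listed constraint }C.$$

*Proof.* Choose constants in the following order: $\gamma$ small, $\delta$ much smaller, and integers $d$ and $B$ large. Let $K(p)=\mathrm{diag}(p)-pp^T$. Let $Z_0$ be the compact set of pairs $(p,\xi)$, with $p\in\Delta(D)$ and $\xi\in(\mathbb R^d)^D$, such that $\sum_a\xi_a=0$ and the Gram matrix of $\xi$ is entrywise within $\delta$ of $K(p)$. Let $Z\subseteq Z_0$ be a finite $\delta$-net. We build SDP solutions on the fixed set of variables $Z\times[B]$.

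Give a variable of type $(p,\xi)$ the distribution $p'=(1-\gamma)p+\gamma\mathbf 1/q$. Give it the vectors $\xi'_a=(1-\gamma)\xi_a\oplus e_a$, where the $e_a$ lie in a space private to this variable and have Gram matrix
$$K(p')-(1-\gamma)^2\,\mathrm{Gram}(\xi).$$
This matrix annihilates $\mathbf 1$. On the orthogonal complement of $\mathbf 1$ we have $K(p')\succeq(1-\gamma)K(p)+(\gamma/q)\mathrm{Id}$ and $\mathrm{Gram}(\xi)\preceq K(p)+q\delta\,\mathrm{Id}$. The matrix is therefore positive semidefinite once $\delta\le\gamma/q^2$.

Say that a tuple $T$ of at most $k$ distinct variables *fits* a distribution $\omega$ on $D^T$ if its distributions $p$ and the inner products of its vectors $\xi$ are within $3\delta$ of the marginals and covariances of $\omega$. In that case, obtain $\omega'$ from $\omega$ by independently replacing each coordinate with a uniform one with probability $\gamma$. Every atom of $\omega'$ has mass at least $(\gamma/q)^k$. Its marginals on one and two coordinates are within $O(\delta)$ of those prescribed by $p'$, $\xi'$ and (5).

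The prescribed marginals are consistent with each other, since $\sum_a\xi'_a=0$. Expand the density of $\omega'$ orthogonally with respect to the uniform measure, and replace the terms of order one and two by the prescribed ones. This changes each atom by $O(\delta)$. For small $\delta$ the result is a distribution $\omega''$ that has marginals $p'$ and satisfies (5) exactly. Its total variation distance from $\omega$ is at most $k\gamma+O(\delta)\le\varepsilon/2$.

Thus every finite weighted list of triples $(P,T,\omega)$, with $T$ fitting $\omega$, is a valuation with an SDP solution. Since $\nu$ is inner, the minimax theorem gives a random assignment $X:Z\times[B]\to D$ with
$$\mathbb E\,P(X_T)\ge\mathbb E_{\omega''}P^\nu\tag{6}$$
for all triples in the list. By compactness, one random assignment $X$ satisfies (6) for all triples at once.

Fix $T$ and $\omega$, and add the inequalities (6) using the positive coefficients that make the payoffs sum to a constant. Both sides become that constant. Hence every inequality (6) is an equality.

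The procedure is as follows. Multiply all the given vectors by one random matrix with $d$ rows and independent entries $\pm1/\sqrt d$. If the resulting pair for variable $i$ lies in $Z_0$, let $z_i\in Z$ be within $\delta$ of it. Otherwise choose $z_i$ arbitrarily. Draw $X$, draw independent uniform $b_i\in[B]$, and output $x_i=X(z_i,b_i)$.

Each projected inner product has the correct mean and variance at most $2/d$. For a given $C$, the variables $(z_i,b_i)$ are therefore distinct and fit $\theta_C$, except with probability $O(1/(d\delta^2)+1/B)\le\varepsilon/4$. Equality in (6) bounds the total error by $3\varepsilon/4$. The remaining slack allows the vectors and the fixed law of $X$ to be replaced by rational approximations. ∎

*Proof of Theorem 5.2.* Let $\nu$ be an inner law with property $\rho^*$. Let $\Theta_n$ be the set of SDP solutions, described by their Gram matrices, that have one local distribution for every tuple of at most $k$ distinct variables. It does not depend on the reports, and it contains every assignment. Let $Q_C(\theta)$ be $\mathbb E_{\theta_C}P_C^\nu$, with the values of $P_C^\nu$ rounded to rationals within $\varepsilon$.

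These functions are linear, and the uniform distribution gives a relative interior point of $\Theta_n$. A feasible point of the accuracy required by Lemma 2.1 can therefore be found in polynomial time. Round it by Lemma 5.5. The mechanism is $8\varepsilon$-truthful. Comparing with an optimal assignment shows that its expected weight on the total report $v$ is at least $\rho^*\mathrm{opt}(v)-O(\varepsilon)|v|$. Rescaling $\varepsilon$ finishes the proof. ∎

For Theorem 5.3 we recall two standard tools. A *unique game* is a distribution on the edges $e=(u,u')$ of a Label Cover instance whose maps are permutations. Its *value* is the largest probability with which a labeling satisfies an edge. The conjecture states that, for every $\zeta>0$ and some $R$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

For $z\in D^R$, let $z^e$ be the string with $z^e_r=z_{\pi_e(r)}$. Given $p\in\Delta(D)$, let $N_\eta$ be the noise operator that resamples each coordinate from $p$ with probability $\eta$. Influences are taken with respect to $p^R$.

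**(A) Decoding** [16, 23]. For all $\eta,\tau>0$ there is a $\zeta>0$ with the following property. Suppose that the game has value at most $\zeta$, that $F_{u'}:D^R\to[-1,1]$ are arbitrary, and that $g_u(z)=\mathbb E[F_{u'}(z^e)\mid u]$. Then, with probability at least $1-\tau$ over $u$, all influences of $N_\eta g_u$ are at most $\tau$.

**(B) Invariance** [19, 13, 23]. Fix $\eta>0$, a distribution $\omega$ on $D^l$, and a Lipschitz function $\Psi$ on $(\mathbb R^D)^l$. There is a $\tau>0$, independent of $R$, with the following property. Let $g_j:D^R\to\Delta(D)$, and suppose that all components of $N_\eta g_j$ have influences at most $\tau$ under the $j$th marginal of $\omega$. Write them as multilinear polynomials in the centered indicators of the coordinates. Then $\mathbb E\,\Psi(N_\eta g_1,\dots,N_\eta g_l)$ changes by at most $\eta$ when the indicators drawn from $\omega^R$ are replaced by Gaussians with the same covariances.

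The next lemma is Raghavendra's reduction [23], with its completeness measured in the payoffs $P^\nu$.

**Lemma 5.6.** *Let $\theta$ be an SDP solution for $v$, where $|v|=1$, and let $\kappa>0$. For all sufficiently small $\zeta$ and every fixed $R$, a unique game can be mapped in polynomial time to a valuation $\tilde v$ with $|\tilde v|=1$ such that:*

*(i) if the game has value at least $1-\zeta$, some assignment $y$ has $\tilde v^\nu(y)\ge v^\nu(\theta)-\kappa$ for every $\nu$;*

*(ii) if the game has value at most $\zeta$, then $\mathrm{opt}(\tilde v)\le\mathrm{opt}(v)+\kappa$.*

*Proof.* The variables of $\tilde v$ are the triples $(u',i,z)$, where $i$ is a variable of $v$ and $z\in D^R$. Take $\eta$ small, and generate a constraint as follows. Draw $u$, and draw a constraint $C$ of $v$ according to its weight. Draw strings $(z_i)_{i\in C}$ from $\theta_C^R$, and resample each coordinate of each $z_i$ from $p_i$ with probability $\eta$. Draw independent edges $e_i=(u,u'_i)$. Apply $P_C$ to the variables $(u'_i,i,z_i^{e_i})$, which are distinct. The weights can be made rational with negligible error.

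For (i), take a good labeling $\ell$ and set $y(u',i,z)=z_{\ell(u')}$. Except with probability $k(\zeta+\eta)$, the constraint reads coordinate $\ell(u)$ of the original strings, which has distribution $\theta_C$. All payoffs $P^\nu$ lie in $[0,1]$, so (i) follows.

For (ii), fix an assignment. Let $g_{u,i}(z)\in\Delta(D)$ be the distribution of its value at $(u',i,z^e)$, for a random edge $e$ at $u$. Extending payoffs multilinearly to $\Delta(D)$, its value given $u$ is
$$\sum_Cw_C\,\mathbb E_{\theta_C^R}\,P_C\big((N_\eta g_{u,i}(z_i))_{i\in C}\big).\tag{7}$$
By (A), all these functions have small influences, except with probability $\eta$ over $u$.

For such a $u$, draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_R$. Evaluate the polynomial $N_\eta g_{u,i}$ at the numbers $\langle\gamma_r,\xi_{i,a}\rangle$, project the result onto $\Delta(D)$, and draw $x_i$ from it. By (5) and (B), the expected value of $v(x)$ is within $\eta$ of (7). So (7) is at most $\mathrm{opt}(v)+\eta$, and $\mathrm{opt}(\tilde v)\le\mathrm{opt}(v)+2\eta$. ∎

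*Proof of Theorem 5.3.* No law with property $\rho$ is inner. By compactness there are a $\kappa>0$ and finitely many pairs $(v_j,\theta_j)$, with $|v_j|=1$, such that every law with $P^\nu\ge\rho P-\kappa$ for all $P$ satisfies
$$v_j^\nu(\theta_j)\ge\mathrm{opt}(v_j)+4\kappa\qquad\text{for some }j.$$
Given a unique game, build each $\tilde v_j$ by Lemma 5.6. Pad all of them to the same large $n$, and run $M$ on each $\Lambda\tilde v_j$ as in Lemma 3.2.

If the game has value at most $\zeta$, the $j$th output never exceeds $\mathrm{opt}(v_j)+\kappa$. If it has value at least $1-\zeta$, choose the $j$ that corresponds to $\nu_n$. That output has expected value at least $\mathrm{opt}(v_j)+3\kappa-2\varepsilon-k^2/n$. For $\varepsilon\le\kappa/4$ and large $n$, it exceeds $\mathrm{opt}(v_j)+\kappa$ with constant probability. Hence NP = RP. ∎

*Proof of Theorem 5.4.* The family is balanced because $P_++P_-=1$. Recall that $K_G$ is the least constant such that
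$$\sum A_{ij}\langle\alpha_i,\beta_j\rangle\le K_G\|A\|,\qquad\text{where }\|A\|=\max_{x_i,y_j=\pm1}\sum A_{ij}x_iy_j,$$
for all real matrices $A$ and all unit vectors $\alpha_i,\beta_j$. Let $A$ record the weights of a valuation $v$, with positive signs for $P_+$ and negative signs for $P_-$. Then $\mathrm{opt}(v)=(|v|+\|A\|)/2$.

Let $\nu$ keep the assignment with probability $1/K_G$, and otherwise choose a uniformly random one. It has property $\frac12(1+1/K_G)$. An SDP solution gives unit vectors
$$\alpha_i=(\mathbb E_{p_i}a_1)\oplus\sum_aa_1\xi_{i,a},\qquad\beta_j=(\mathbb E_{p_j}b_2)\oplus\sum_bb_2\xi_{j,b},$$
and $2v^\nu(\theta)=|v|+K_G^{-1}\sum A_{ij}\langle\alpha_i,\beta_j\rangle$. So $\nu$ is inner.

Conversely, let $\nu$ be inner with property $\rho$, and put $J=2P_+^\nu-1=1-2P_-^\nu$. Then $a_1b_2J(a,b)\ge2\rho-1$ for all $a,b$. The uniform average $m$ of $a_1b_2J(a,b)$ is therefore at least $2\rho-1$.

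Given a rational matrix $A$ and unit vectors $\alpha_i,\beta_j$, create left variables $(i,s)$ and right variables $(j,s')$ for $s,s'=\pm1$. Join them with signed weights $ss'A_{ij}/4$. The new matrix also has norm $\|A\|$. Use the local distributions
$$\tfrac1{16}\big(1+ss'\langle\alpha_i,\beta_j\rangle a_1b_2\big).$$
They form an SDP solution: represent $a_1$ on the left by $s\alpha_i$, represent $b_2$ on the right by $s'\beta_j$, and give every other nonconstant character a private unit vector. The mean of $J$ under such a distribution is a constant plus $mss'\langle\alpha_i,\beta_j\rangle$, and the constant cancels in the sum over $s,s'$. Since $\nu$ is inner, $m\sum A_{ij}\langle\alpha_i,\beta_j\rangle\le\|A\|$. Hence $2\rho-1\le m\le1/K_G$. ∎

## 6. Bounds for MAX CUT

For MAX CUT, $D=\{-1,1\}$ and the only payoff is $(1-x_1x_2)/2$. This family is not balanced, so Theorem 5.2 does not apply. Truthfulness still has a cost, but a smaller one than for MAX SAT.

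**Theorem 6.1.** *For every $\varepsilon>0$, MAX CUT has an efficient $\varepsilon$-truthful $0.678$-approximation. Assuming the Unique Games Conjecture and NP ≠ RP, there is an $\varepsilon>0$ for which it has no efficient $\varepsilon$-truthful $\frac78$-approximation.*

*Proof.* For the mechanism, we move the random hyperplane of [11] away from the origin. Let $h=\sqrt2-1$. Given unit vectors $\xi_i$, draw a standard Gaussian vector $\gamma$, and set $x_i=1$ exactly when $\langle\gamma,\xi_i\rangle>h$. Let $Q(X)$ be the probability of cutting a pair with inner product $X$. The standard formula for differentiating a bivariate normal probability, and the identity $1-h^2=2h$, give
$$Q'(X)=-\frac{e^{-h^2/(1+X)}}{\pi\sqrt{1-X^2}},\qquad\frac{d}{dX}\log|Q'(X)|=\frac{(X+h)^2}{(1+X)^2(1-X)}\ge0 .$$
So $Q$ is concave, and the expected cut weight can be maximized over Gram matrices by convex programming. Also $Q(-1)$ is the probability that a standard Gaussian exceeds $h$ in absolute value, which is more than $0.6787$. Comparing with an optimal cut and applying Lemma 2.1 proves the first claim.

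For the second claim, the idea is that a good cut in a hard instance separates some pair of vertices very reliably. Truthfulness then obliges the mechanism to cut every graph that reliably.

Let $r=0.7$, and let $S_r(g)=\mathbb E\,g(z)g(z')$ for $r$-correlated uniform strings $z,z'$. Given a unique game, take as vertices the pairs $(u',z)$ with $z\in\{-1,1\}^R$. For a function $F$ from the vertices to $[-1,1]$, define $g_u$ as in (A), and put
$$G(F)=\mathbb E_u\frac{1-S_{-r}(g_u)}2,\qquad H(F)=\mathbb E_u\frac{1-S_{-1}(g_u)}2 .$$
Each of these is an average of $(1-F(i)F(j))/2$ over pairs of vertices, so each is a weighted graph. The graph $G$ is that of Khot, Kindler, Mossel and O'Donnell [16]. If the game has value at least $1-\zeta$, dictators give $\mathrm{opt}(G)\ge0.85(1-2\zeta)$.

Put $s=\frac2\pi\arcsin r$ and $\psi(b)=\frac12+\frac s2\big(1-(1-b)^2\big)$. We claim that, for any $\eta>0$, if the game has sufficiently small value, then
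$$G(F)\le\psi(H(F))+O(\eta)\qquad\text{for every }F.\tag{8}$$
Let $o$ and $e$ be the odd and even parts of $g_u$. Then $-S_{-r}(g_u)\le S_r(o)$. Since $|o|+|e|\le1$, we also have
$$\frac{1-S_{-1}(g_u)}2=\frac{1+\mathbb E\,o^2-\mathbb E\,e^2}2\ge\mathbb E|o|.$$
By (A), the function $f=N_\eta o$ has small influences, except with probability $\eta$ over $u$. Let $\mathrm{Maj}$ be the majority of a large odd number of new coordinates. Then $f+(1-|f|)\mathrm{Maj}$ takes values in $[-1,1]$, has mean zero, and has small influences. The Majority Is Stablest theorem [19] says that such a function has $S_r\le s+\eta$. That is,
$$S_r(f)+S_r(1-|f|)\,S_r(\mathrm{Maj})\le s+\eta .$$
Here $S_r(\mathrm{Maj})\ge s-\eta$, $S_r(f)\ge S_r(o)-O(\eta)$, and $S_r(1-|f|)\ge(1-\mathbb E|f|)^2\ge(1-\mathbb E|o|)^2$. Hence $(1+S_r(o))/2\le\psi(\mathbb E|o|)+O(\eta)$. Since $\psi$ is concave and increasing on $[0,1]$, averaging over $u$ proves (8).

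Now let $M$ be an efficient symmetric $\varepsilon$-truthful $\frac78$-approximation, and let $G$ have $n$ vertices. Form $G'$ by replacing each vertex with $n$ copies and spreading each edge uniformly over the copies. Loops are never cut, and are omitted from the reports. Let $F(i)$ be the average of $M(G')$ over the copies of $i$, so that $M(G')$ has value $G(F)$. Padding $G$ to $n^2$ vertices, define
$$a=\mathbb E\,G(F),\qquad b=\mathbb E\,H(F),\qquad a'=\mathbb E\,G(M(\Lambda G)).$$
All three numbers can be estimated by sampling. Take $\eta$, $\zeta$ and $\varepsilon$ sufficiently small.

Suppose that the game has value at least $1-\zeta$. Then $a\ge\frac78\,\mathrm{opt}(G)>0.7437$. If $b\ge0.88$, some pair $i,j$ has $\mathbb E(1-F(i)F(j))/2\ge0.88$, and necessarily $i\ne j$. By symmetry, $M(G')$ separates each copy of $i$ from each copy of $j$ with probability at least $0.88$. Rename the two sides of an optimal cut of $G$ as copies of $i$ and copies of $j$. Lemma 3.1 with $v'=G'$ then gives $a'\ge0.88\,\mathrm{opt}(G)-2\varepsilon>0.7479$. Thus
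$$a'>0.7479,\qquad\text{or else}\qquad a>0.7437\ \text{ and }\ b<0.88 .$$

Suppose instead that the game has value at most $\zeta$. We have $\psi(1)<0.7469$ and $\psi(0.8802)<0.7433$. So (8) and the concavity of $\psi$ give
$$a'<0.7469,\qquad\text{and also}\qquad a<0.7433\ \text{ or }\ b>0.8802 .$$
Estimates of constant accuracy distinguish the two cases. Hence NP ⊆ BPP, which implies NP = RP. ∎

## 7. Concluding Remarks

Corollary 4.2 can be read without reference to agents. Suppose that one fixes any relaxation of MAX SAT and any rounding to complete assignments, neither depending on the clauses or their weights. Suppose also that the rounding can be carried out, and its expected weight evaluated and maximized, in polynomial time. By Lemma 2.1, no constant guarantee above $\frac12$ can result unless NP = RP. The slack between the two curves $1-4^{-y}$ and $4^{y-1}$ of [10] is therefore essential to the concavity used in Section 2.

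Three questions remain open. First, we have not found the best truthful guarantee for families that are not balanced. The natural cases are MAX CUT and MAX SAT with unset variables. Second, the mechanisms of Section 4 are exactly truthful, but those of Theorem 5.2 are only $\varepsilon$-truthful, and we do not know whether the error can always be removed. Finally, our lower bounds let one agent hold a large formula. They say nothing about the case in which every agent holds a single clause, and it would be interesting to know whether truthfulness costs anything there.
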